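# A direct proof of the hierarchical risk decomposition for general continual learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner built from routed experts should admit a risk bound that reflects how it divides its data. Yan et al. (2026) bound the risk of such a learner by its fitting risk plus a separation error, an integration error and a coordination cost. Their proof leaves the two errors without formulas and assumes an inequality that is the conclusion rearranged. Here we prove that inequality in one line, taking the integration error to be the estimation gap of the experts fitted in isolation. The bound holds with constant one, on every realized stream, and for every non-negative separation error. The original conditional statement is also recovered. We compute the expected gap for linear experts and show that the bound can fail if the error terms are left unconstrained.

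## 1 Introduction

In general continual learning (GCL), a model sees a changing data stream once and must perform well on all of it. Modular learners route each input to an expert and then combine several predictions within that expert. Their analysis includes generalization bounds for cooperating subnetworks [3], separate guarantees for routing and temporal ensembling [2], and oracle bounds for mixtures of experts [4].

The main theorem of Yan et al. [1, Theorem 1] treats routing and ensembling together. Under an "additive excess-risk decomposition", it states that

$$
\mathcal R_{\rm GCL}(F)\lesssim \mathcal R_{\rm fit}(F)+\mathcal E_{\rm sep}(F)+\mathcal E_{\rm int}(F)+\mathcal C_{\rm coord}(F). \tag{1}
$$

The separation error $\mathcal E_{\rm sep}$ and the integration error $\mathcal E_{\rm int}$ are non-negative quantities described only in words. The proof in [1, Appendix A.1], the only one we know, discusses three sources of the gap between expected and fitting risk. It then invokes the hypothesis in the form

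$$
\mathcal R_{\rm GCL}(F)-\mathcal R_{\rm fit}(F)\lesssim \mathcal E_{\rm sep}(F)+\mathcal E_{\rm int}(F)+\mathcal C_{\rm coord}(F). \tag{2}
$$

Passing from (2) to (1) is a single rearrangement, which we do not claim to shorten. All of the content lies in (2).

Here we replace the three-source argument and the assumption by one chain of elementary inequalities. An unconditional proof must give a formula for at least one error term. We give one for $\mathcal E_{\rm int}$ and leave $\mathcal E_{\rm sep}$ arbitrary. The other terms keep their definitions from [1], and no result of [1] is used.

## 2 Results

### 2.1 Two comparisons replace the assumed decomposition

The coordination cost averages the positive part of the loss difference between the learned and ideal predictors. Subtracting it from the learned risk therefore leaves at most the ideal risk. In turn, the fitting risk of the learned predictor is at least the best fitting risk that its experts can reach.

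All that separates these two comparisons is the difference between the best expected risk and the best fitting risk of the experts. We call this the *isolation gap*. It gives (1) and (2) with constant one (Theorem 1, Methods). No separate accounting of interference is needed, because the fitting risk and coordination cost already evaluate the final predictor on every session.

### 2.2 Size and necessity of the isolation gap

Yan et al. describe the integration error as an estimation gap incurred by treating related distributions in isolation. The isolation gap behaves in this way. Suppose that all sessions share one linear regression function, with $d$ features, noise variance $\sigma^2$ and $N$ samples in total. The expected gap is $\sigma^2d/N$ for one shared expert and $K\sigma^2d/N$ for $K$ isolated experts, when the designs have full rank (Proposition 1).

Some term of this kind is necessary. A router that memorizes noisy labels can have zero fitting risk and zero coordination cost while its expected risk stays at $1/4$. Our bound is an equality in this example (Proposition 2).

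## 3 Discussion

The ingredients are classical. Comparing a learner with population and empirical optima is routine in learning theory [5]. The difference between the two optimal values is familiar from stochastic programming [6] and is closely related to minimal penalties in model selection [9]. Proposition 1 is the standard degrees-of-freedom calculation [7, 8], applied to a routed design. The example in Proposition 2 uses the known fact that a predictor can interpolate noisy labels and still have optimal risk [10, 11]. Our contribution is to observe that these ideas remove the assumption from (1).

The formula for $\mathcal E_{\rm int}$ is our choice. It measures the cost of dividing data among experts and does not measure the benefit of averaging heads. A different choice needs its own justification, for which Proposition 2 gives an exact criterion. Moreover, $\mathcal C_{\rm coord}$ alone bounds the whole excess risk, so (1) does not by itself show that a hierarchical learner outperforms a shared one. We make no claim about the two propositions or the experiments of [1].

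## 4 Methods

### 4.1 Problem Formulation

**Streams and Risks.** Session $t\in\{1,\dots,T\}$ has a distribution $P_t$ and samples $(\mathbf o_{t,i},\mathbf u_{t,i})$, $1\le i\le N_t$. Put $P=\frac1T\sum_tP_t$. For a predictor $H$ and a non-negative loss $\ell$, write $\ell_H(\mathbf o,\mathbf u)=\ell(H(\mathbf o),\mathbf u)$. All functions are measurable. As in [1],

$$
\mathcal R_{\rm GCL}(H)=\mathbb E_P[\ell_H],\qquad
\mathcal R_{\rm fit}(H)=\frac1T\sum_{t=1}^T\frac1{N_t}\sum_{i=1}^{N_t}\ell_H(\mathbf o_{t,i},\mathbf u_{t,i}).
$$

The symbol $\lesssim$ allows a constant factor $c\ge1$.

**Learned and Ideal Predictors.** Let $F=F_{\theta,\Omega,\Psi}$ be the learned predictor, with backbone parameters $\theta$, modules $\Omega$ and heads $\Psi$. We take its risk to be finite. Let $\mathcal H$ be the class obtained by varying $\Omega$ and $\Psi$ while keeping the backbone, router and aggregation rule of $F$. Thus $F\in\mathcal H$, and $\mathcal H$ may depend on the samples.

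Let $F^\star$ be the ideal predictor. We read "ideal" as meaning that no member of $\mathcal H$ has smaller expected risk. This holds for a Bayes predictor and for a risk minimizer over the whole architecture. As in [1],

$$
\mathcal C_{\rm coord}(F)=\mathbb E_P\big[\,[\ell_F-\ell_{F^\star}]_+\big],\qquad [x]_+=\max\{x,0\}.
$$

**Isolation Gap.** Define

$$
\mathcal G=\inf_{H\in\mathcal H}\mathcal R_{\rm GCL}(H)-\inf_{H\in\mathcal H}\mathcal R_{\rm fit}(H). \tag{3}
$$

Both infima are finite, and neither involves the learned values of $\Omega$ and $\Psi$. With hard routing and separate parameters for each expert, both split into sums over experts. Then $\mathcal G$ is the sum of the experts' estimation gaps, each computed on the inputs routed to that expert.

### 4.2 Theoretical Analysis

**Bounding the Risk Directly.** The first part of the theorem is unconditional. The second is the statement of [1], with its hypothesis as used there.

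**Theorem 1 (Hierarchical Risk Decomposition).**

*(a) For every realized stream and every learned predictor $F$,*

$$
\mathcal R_{\rm GCL}(F)\le\mathcal R_{\rm fit}(F)+\mathcal G+\mathcal C_{\rm coord}(F). \tag{4}
$$

*In particular, (1) and (2) hold with constant one for $\mathcal E_{\rm int}=[\mathcal G]_+$, or any larger quantity, and every $\mathcal E_{\rm sep}\ge0$.*

*(b) For any other non-negative error terms that satisfy (2), the bound (1) holds with the same constant.*

The proof is in Appendix A.1. It requires no independence of the samples, no boundedness or convexity of the loss, and no property of the training algorithm. The two propositions below interpret the theorem and are not used to prove it.

**Measuring the Cost of Isolation.** The gap can be computed for linear experts over fixed features.

**Proposition 1 (Cost of Isolation).** *Consider squared loss and $N$ independent samples, with $N/T$ drawn from each $P_t$. Let $\varphi$ be a fixed feature map into $\mathbb R^d$. Suppose that in every session*

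$$
u=\langle w^\star,\varphi(\mathbf o)\rangle+\xi,\qquad \mathbb E[\xi\mid\mathbf o]=0,\qquad \mathbb E[\xi^2\mid\mathbf o]=\sigma^2 .
$$

*Suppose that a hard router is built from the training observations and their session indices only, and that expert $k\le K$ predicts $\langle w_k,\varphi(\mathbf o)\rangle$ with $w_k\in\mathbb R^d$ free. Let $r_k$ be the rank of the training features routed to expert $k$. Then*

$$
\mathbb E[\mathcal G\mid\text{training observations}]=\frac{\sigma^2}{N}\sum_{k=1}^K r_k .
$$

The proof is in Appendix A.2. An expert that averages several linear heads has the required form.

**Identifying Admissible Error Terms.** The hypothesis of [1] could also be read literally, as a decomposition of the excess risk over $F^\star$:

$$
\mathcal R_{\rm GCL}(F)-\mathcal R_{\rm GCL}(F^\star)=\mathcal E_{\rm sep}+\mathcal E_{\rm int}+\mathcal C_{\rm coord}(F). \tag{5}
$$

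This reading does not imply (1), which is why Theorem 1(b) uses (2).

**Proposition 2 (Admissible Error Terms).**

*(a) The bound (1) holds with constant one if and only if*

$$
\mathcal E_{\rm sep}+\mathcal E_{\rm int}\ge \mathbb E_P\big[\min\{\ell_F,\ell_{F^\star}\}\big]-\mathcal R_{\rm fit}(F).
$$

*(b) For all $T$ and $N_1,\dots,N_T$, there are session distributions and a single-pass learner with two experts such that, almost surely,*

$$
\mathcal R_{\rm fit}(F)=\mathcal C_{\rm coord}(F)=0,\qquad
\mathcal R_{\rm GCL}(F)=\mathcal R_{\rm GCL}(F^\star)=\mathcal G=\tfrac14 .
$$

*Hence (4) is an equality. With $\mathcal E_{\rm sep}=\mathcal E_{\rm int}=0$, equation (5) holds and (1) fails for every constant.*

The proof is in Appendix A.3.

## References

1. H. Yan, K. Zhou, Q. Cheng, W. Dong, C. Lan, G. Sun, J. Zhou, Q. Li, Y. Zhong and L. Wang. Brain-inspired hierarchical modularity for general continual learning. arXiv:2609.25146 (2026).
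2. H. Yan, G. Sun, K. Zhou, Q. Li, L. Wang and Y. Zhong. FlyPrompt: Brain-inspired random-expanded routing with temporal-ensemble experts for general continual learning. *ICLR* (2026). arXiv:2602.01976.
3. L. Wang, X. Zhang, Q. Li, J. Zhu and Y. Zhong. CoSCL: Cooperation of small continual learners is stronger than a big one. *ECCV* (2022). arXiv:2207.06543.
4. S. He, B. Yang, J. Hu, Z. Gao and Y. Yang. Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501 (2026).
5. B. Rodríguez-Gálvez, R. Thobaben and M. Skoglund. An information-theoretic approach to generalization theory. arXiv:2408.13275 (2024).
6. W.-K. Mak, D. P. Morton and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Oper. Res. Lett.* 24, 47–56 (1999).
7. C. L. Mallows. Some comments on $C_p$. *Technometrics* 15, 661–675 (1973).
8. B. Efron. How biased is the apparent error rate of a prediction rule? *J. Am. Stat. Assoc.* 81, 461–470 (1986).
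9. S. Arlot and P. Massart. Data-driven calibration of penalties for least-squares regression. *J. Mach. Learn. Res.* 10, 245–279 (2009).
10. M. Belkin, D. Hsu and P. Mitra. Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. arXiv:1806.05161 (2018).
11. P. L. Bartlett and P. M. Long. Failures of model-dependent generalization bounds for least-norm interpolation. arXiv:2010.08479 (2020).

## Appendix A Proofs

### A.1 Proof of Theorem 1

(a) Use in turn the pointwise inequality $\ell_F-[\ell_F-\ell_{F^\star}]_+\le\ell_{F^\star}$, the optimality of $F^\star$, and definition (3) with $F\in\mathcal H$:

$$
\mathcal R_{\rm GCL}(F)-\mathcal C_{\rm coord}(F)\;\le\;\mathcal R_{\rm GCL}(F^\star)\;\le\;\inf_{H\in\mathcal H}\mathcal R_{\rm GCL}(H)\;\le\;\mathcal G+\mathcal R_{\rm fit}(F).
$$

This is (4), and $\mathcal G\le\mathcal E_{\rm sep}+\mathcal E_{\rm int}$ gives (1) and (2).

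(b) As in [1], add $\mathcal R_{\rm fit}(F)\ge0$ to both sides of (2). ∎

*Remark.* Part (b) does not use the optimality of $F^\star$. Part (a) extends to any reference predictor of finite risk: replace the first infimum in (3) by $\mathcal R_{\rm GCL}(F^\star)$ and skip the middle inequality.

### A.2 Proof of Proposition 1

Condition on the training observations, which fixes the router and $\mathcal H$. Every $H\in\mathcal H$ satisfies

$$
\mathcal R_{\rm GCL}(H)=\sigma^2+\mathbb E_P\big[(H(\mathbf o)-\langle w^\star,\varphi(\mathbf o)\rangle)^2\big].
$$

Taking every $w_k=w^\star$ shows that the first infimum in (3) is $\sigma^2$.

Order the samples by expert. The $N\times Kd$ design matrix for $(w_1,\dots,w_K)$ is then block diagonal, with rank $r=\sum_k r_k$. Let $\Pi$ be the orthogonal projection onto its column space. The vector of noiseless labels lies in this space. Hence the second infimum is $\|(I-\Pi)\boldsymbol\xi\|^2/N$, where $\boldsymbol\xi$ is the noise vector.

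Conditionally, $\boldsymbol\xi$ has mean zero and covariance $\sigma^2I$. The second infimum therefore has expectation $\sigma^2\operatorname{tr}(I-\Pi)/N=\sigma^2(1-r/N)$. Subtracting gives $\sigma^2r/N$. ∎

### A.3 Proof of Proposition 2

(a) Averaging the identity $a-[a-b]_+=\min\{a,b\}$ gives

$$
\mathcal R_{\rm GCL}(F)=\mathbb E_P\big[\min\{\ell_F,\ell_{F^\star}\}\big]+\mathcal C_{\rm coord}(F).
$$

Substitute this into (1) and cancel $\mathcal C_{\rm coord}(F)$, which is finite.

(b) In every session, let $\mathbf o$ be uniform on $[0,1]$ and let $u$ be an independent Bernoulli variable with mean $1/4$. Draw the samples independently and use the zero–one loss. The Bayes predictor is $F^\star\equiv0$, with risk $1/4$.

Each expert may output either constant in $\{0,1\}$. In $F$, expert 1 outputs $0$ and expert 2 outputs $1$. The router stores the training observations labelled $1$ and sends exactly those inputs to expert 2.

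The training observations are almost surely distinct, so $\mathcal R_{\rm fit}(F)=0$. The predictors $F$ and $F^\star$ agree outside a finite set, so $\mathcal C_{\rm coord}(F)=0$ and $\mathcal R_{\rm GCL}(F)=1/4$. Thus $F$ attains both infima in (3), and $\mathcal G=1/4$. With zero error terms, (5) reads $0=0$, while (1) would require $1/4\le c\cdot0$. ∎
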